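\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\M{\mathcal{M}}
\def\Z{\mathcal{Z}}
\def\E{\mathbf{E}}
\def\D{\mathbf{D}}
\def\PP{\mathbf{P}}
\DeclareMathOperator{\vol}{vol}

\title{Chart Auto-Encoders from Running Minima:\\
A Short Proof of Universal Manifold Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chart auto-encoders describe a data manifold by several latent spaces of its
intrinsic dimension. Schonsheck, Chen and Lai showed that such a model, built on
a random sample, can reconstruct a compact manifold with uniform error
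$\epsilon$, and they bounded the sample size and the network size. We give a
short proof of their theorem with the same sample size, the same range of
$\epsilon$, and smaller networks. Each chart is encoded by a linear projection
and decoded by averaging the training points whose codes are nearly closest to
the input. The averaging weights are differences of clipped running minima,
which a ReLU network computes exactly. The same weights select the charts and
join them continuously. The proof needs no triangulation, no exponential map,
no approximate multiplication, and no approximation theorem for neural networks.
\end{abstract}

\section{Introduction}

An auto-encoder compresses each data point to a short code and recovers the
point from that code. When the data lie on a closed $d$-dimensional manifold
$\M\subset\RR^m$, codes of length $d$ are natural, but no continuous map
$\M\to\RR^d$ is injective. The \textbf{Chart Auto-Encoder (CAE)} of Schonsheck,
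Chen and Lai~\cite{scl} therefore uses $L$ overlapping charts, each with its own
encoder and decoder, together with a module that predicts which chart to use.

Their main result is the \emph{universal manifold approximation
theorem}~\cite[Theorem~2]{scl}. It states that if $\epsilon$ is less than half
the reach of $\M$, then a uniform sample of the size given in
\eqref{eq:sample} below yields, with high probability, a CAE with $L>d$ charts
and error at most $\epsilon$ on all of $\M$, using
\begin{equation}\label{eq:old}
O\big(Lmd\,\epsilon^{-d-d^2/2}\log^{1+d/2}(1/\epsilon)\big)\ \text{parameters}
\quad\text{and}\quad O\big(d^2\log(1/\epsilon)\big)\ \text{layers}.
\end{equation}

Our proof starts from the slack in this statement. Such a sample is
$\epsilon/2$-dense, while the permitted error is $\epsilon$. So if an encoder
distorts distances by a factor of at most $\sqrt2$, the decoder may return any
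training point whose code is nearly closest to its input. Since balls are
convex, it may also return any average of such points. It remains only to
produce averaging weights with a small ReLU network, and the one-line
formula~\eqref{eq:weights} does this.

\subsection{Related Work}

The proof in~\cite{scl} carries the sample to tangent spaces by Riemannian
logarithms and forms Delaunay triangulations there. It then bounds the number of
simplices, realizes hat functions by networks, builds the encoder from
projections onto simplices, and estimates the distance from the complex to the
manifold. We keep only its first step, the density of the sample, which is due
to Niyogi, Smale and Weinberger~\cite{nsw}.

Two later constructions are closest to ours. Schonsheck, Mahan, Klock, Cloninger
and Lai~\cite{smkcl} showed that chart encoders can be linear; tangent
projections had served as network coordinates before~\cite{scc,cjlz}. Their
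decoders rest on the approximation scheme and multiplication networks of
Yarotsky~\cite{yarotsky}. Liu, Havrilla, Lai and Liao~\cite{lhll} treat noisy
data. They approximate by networks the chart maps, their inverses, a smooth
partition of unity, and the products that join them, and this construction is
used again in~\cite{yll}. We take linear encoders from~\cite{smkcl}, and
from~\cite{lhll} the idea of storing a weight next to each chart code. Sizes of
order $\epsilon^{-d}$, up to logarithms, already appear in~\cite{lhll}. Our
contribution is the proof, in which each network equals its defining formula and
no approximation errors have to be propagated.

The ingredients of our weights also have a history. Convex combinations of
nearest neighbors are a standard decoder in manifold learning (see,
e.g.,~\cite{dprks}). Wu and Xiu~\cite{wx} realize the nearest-neighbor rule with
threshold units. Verma et al.~\cite{rvn} relax it with ReLU units, whose
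activations need not sum to one. Networks of minima give explicit
reconstructions of scalar Lipschitz functions~\cite[Chapter~9]{pz}. Cancelling
the quadratic term in squared distances is the lifting of Voronoi
diagrams~\cite{es}, telescoping is a classical way to form a partition of
unity~\cite[Theorem~2.13]{rudin}, and computing prefixes by doubling is standard
in parallel algorithms~\cite{hs}.

\section{Background on Manifolds and Networks}\label{sec:background}

Throughout, $\M\subset\RR^m$ is a smooth compact manifold without boundary, of
dimension $d\ge1$. Its \emph{reach} $\tau>0$ is the largest number such that
every point at distance less than $\tau$ from $\M$ has a unique nearest point in
$\M$. We use Euclidean and operator norms. We write
$B(p,s)=\{x\in\M:\|x-p\|<s\}$, and call $Y\subset\M$ \emph{$s$-dense} if the sets
$B(y,s)$, $y\in Y$, cover $\M$. Let $\Pi_x$ be the orthogonal projection onto the
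tangent space $T_x\M$, let $\mu$ be the uniform probability measure on $\M$, and
let $C=\vol(\M)/\vol(B^d_1)$, where $B_1^d$ is the unit ball of $\RR^d$.

The proof quotes two standard inequalities. The first is
Federer's~\cite[Theorem~4.18]{federer}:
\begin{equation}\label{eq:federer}
\|(I-\Pi_x)(y-x)\|\le\frac{\|y-x\|^2}{2\tau}\qquad(x,y\in\M).
\end{equation}
The second bounds the volume of small balls~\cite[Lemma~5.3]{nsw}: for $p\in\M$
and $0<s\le\tau/8$,
\begin{equation}\label{eq:volume}
\mu(B(p,s))\ge\frac1{\beta(s)},\qquad\text{where}\quad
\beta(s)=C\,s^{-d}\Big(1-\big(\tfrac{s}{2\tau}\big)^2\Big)^{-d/2}.
\end{equation}
Since $x\mapsto\Pi_x$ is uniformly continuous, we can fix a radius
$r\in(0,\tau/4]$, depending only on $\M$, such that
\begin{equation}\label{eq:r}
\|\Pi_x-\Pi_p\|\le1/4\qquad\text{for all }p\in\M,\ x\in B(p,r).
\end{equation}
For $p\in\M$, let $A_p$ be a $d\times m$ matrix whose rows are an orthonormal
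basis of $T_p\M$, and put $\E_p(x)=A_p(x-p)$.

A \emph{ReLU network} is a composition of affine maps, called its \emph{layers},
with $\sigma(a)=\max(a,0)$ applied coordinatewise between consecutive layers.
Its \emph{parameters} are its nonzero weights and biases.

\section{Universal Manifold Approximation}

In this section we state the theorem and the local result from which it follows.
Section~\ref{sec:arch} describes the networks, and Appendix~\ref{sec:proofs}
contains the complete proofs.

\paragraph{Faithful representation}
As in~\cite{scl}, an auto-encoder $(\Z;\E,\D)$ of $\M$ consists of a continuous
map $\E$ from $\M$ onto a latent space $\Z$ and a continuous map
$\D:\Z\to\RR^m$.

\begin{definition}[Faithful Representation~\cite{scl}]
The triple $(\Z;\E,\D)$ is \emph{$\epsilon$-faithful} if
$\|x-\D\circ\E(x)\|\le\epsilon$ for every $x\in\M$.
\end{definition}

The modules of a CAE with $L$ charts are chart encoders
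$\E_\ell:\RR^m\to\RR^d$, chart decoders $\D_\ell:\RR^d\to\RR^m$, and a predictor
$\PP=(\PP_1,\dots,\PP_L)$ whose values are probability vectors. The architecture
in~\cite{scl} outputs the reconstruction from the most probable chart, whereas
the definition above asks for continuous maps on all of $\M$ and $\Z$. We prove
the error bound in both senses.

\subsection{Main Theoretical Results}

\begin{theorem}[Universal Manifold Approximation Theorem]\label{thm:main}
Let $0<\epsilon<\tau/2$ and $0<\nu<1$. Let $X$ consist of $n$ independent uniform
points of $\M$, where
\begin{equation}\label{eq:sample}
n>\beta_1\big(\log\beta_2+\log(1/\nu)\big),\qquad
\beta_1=\beta(\epsilon/4),\quad\beta_2=\beta(\epsilon/8).
\end{equation}
With probability at least $1-\nu$, there is a CAE made of ReLU networks, whose
chart decoders output convex combinations of points of $X$, with the following
properties.
\begin{enumerate}
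\item[(i)] The chart encoders form an atlas $\{(\M_\ell,\E_\ell)\}_{\ell=1}^L$
with $L>d$, independent of $\epsilon$ and $X$. On $\M_\ell$ we have
$\|x-\D_\ell\circ\E_\ell(x)\|\le\epsilon$, and on $\M\setminus\M_\ell$ we have
$\PP_\ell=0$. In particular, the most probable chart reconstructs each $x\in\M$
to within $\epsilon$.
\item[(ii)] The modules assemble into ReLU networks $\E$ and $\D$ such that $\E$
is a homeomorphism from $\M$ onto $\Z=\E(\M)$ and
\[\sup_{x\in\M}\|x-\D\circ\E(x)\|\le\epsilon.\]
\item[(iii)] The encoder $\E$, which includes the predictor, has
$O(Ld(m+\log L))$ parameters and $\lceil\log_2L\rceil+2$ layers. The decoder $\D$
has $O(L\beta_2(m+\log\beta_2))$ parameters and at most
$\lceil\log_2\beta_2\rceil+2$ layers. The implied constants are absolute.
\end{enumerate}
\end{theorem}

The numbers $\beta_1$ and $\beta_2$ are exactly those of~\cite{scl}. Since
$\beta_2\le C(9/\epsilon)^d$, for fixed $\M$ and $\epsilon\to0$ the whole model
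has
\[
O\big(Lmd\,\epsilon^{-d}\log(1/\epsilon)\big)\ \text{parameters}
\quad\text{and}\quad O\big(d\log(1/\epsilon)\big)\ \text{layers}.
\]
These bounds imply~\eqref{eq:old}, so Theorem~\ref{thm:main}
contains~\cite[Theorem~2]{scl}.

\paragraph{Sketch of proof}
A union bound finds in $X$ an $\epsilon/2$-dense subset $Y$ of at most $\beta_2$
points. From $Y$ we build, on each chart, a decoder with one extra input
$t\in[0,1]$, which is the total mass that it distributes among training points.
The ordinary chart decoder is the case $t=1$.

\begin{theorem}[Local chart approximation]\label{thm:local}
Let $p\in\M$. The map $\E_p$ is a diffeomorphism from $B(p,r)$ onto an open subset
of $\RR^d$. If $0<\epsilon<\tau/2$ and $Y\subset\M$ is an $\epsilon/2$-dense set
of $N$ points, then there is a ReLU network $\D_p:\RR^d\times\RR\to\RR^m$ such
that
\[
\|t\,x-\D_p(\E_p(x),t)\|\le t\,\epsilon
\qquad\text{for all }x\in B(p,r),\ t\in[0,1].
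\]
For every $z\in\RR^d$, we have $\D_p(z,0)=0$, and $\D_p(z,1)$ is a convex
combination of points of $Y$. The network has $O(N(m+\log N))$ parameters and
$\lceil\log_2N\rceil+2$ layers.
\end{theorem}

To pass to the whole manifold, we give chart $\ell$ the mass $t=\PP_\ell(x)$ and
add the outputs. The masses sum to one, so the errors sum to at most $\epsilon$.

\section{Network Architecture}\label{sec:arch}

Every nonlinear module is an instance of one formula. Given \emph{sites}
$a_1,\dots,a_N\in\RR^k$, not necessarily distinct, and a \emph{tolerance}
$\eta>0$, put $u_0=0$ and define, for $z\in\RR^k$, $t\in[0,1]$ and
$1\le i\le N$,
\begin{equation}\label{eq:weights}
\rho_i=\min_{j\le i}\|z-a_j\|^2,\qquad
u_i=\sigma\Big(t-\frac{\rho_i-\rho_N}{\eta}\Big),\qquad
W_i(z,t)=u_i-u_{i-1}.
\end{equation}
Lemma~\ref{lem:weights} shows that these weights divide the mass $t$ among sites
that are nearly closest to $z$.

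\paragraph{Chart Encoder.}
By compactness, choose $p_1,\dots,p_L\in\M$ such that the sets $B(p_\ell,r/2)$
cover $\M$, adding points if necessary so that $L>d$. The chart domains are
$\M_\ell=B(p_\ell,r)$, and the chart encoders are the affine maps
$\E_\ell=\E_{p_\ell}$.

\paragraph{Chart Decoder.}
Let $p$, $Y$ and $N$ be as in Theorem~\ref{thm:local}. The set
$Y\cap B(p,\tau/2)$ is nonempty because $Y$ is $\epsilon/2$-dense. List its points
as $y_1,\dots,y_N$, repeating some if necessary. Take the
weights~\eqref{eq:weights} for the sites $a_i=\E_p(y_i)$ and the tolerance
$\eta=\epsilon^2/4$, and set
\begin{equation}\label{eq:decoder}
\D_p(z,t)=\sum_{i=1}^NW_i(z,t)\,y_i .
\end{equation}
The chart decoders are $\D_\ell=\D_{p_\ell}(\,\cdot\,,1)$.

\paragraph{Chart Prediction.}
Take the weights~\eqref{eq:weights} for the sites $p_1,\dots,p_L\in\RR^m$ and the
tolerance $\eta=r^2/2$, and set $\PP_\ell(x)=W_\ell(x,1)$.

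\paragraph{Final Output.}
The global encoder and decoder are
\begin{equation}\label{eq:global}
\E(x)=\big(\E_\ell(x),\PP_\ell(x)\big)_{\ell=1}^L,\qquad
\D\big((z_\ell,t_\ell)_{\ell=1}^L\big)=\sum_{\ell=1}^L\D_{p_\ell}(z_\ell,t_\ell).
\end{equation}
By Theorem~\ref{thm:main}, the block $z_\ell$ is a coordinate system on the open
subset $\E(\M_\ell)$ of $\Z$. Thus $\Z$ is a copy of the $d$-dimensional space
obtained by gluing the sets $\E_\ell(\M_\ell)\subset\RR^d$ along the transition
functions $\E_k\circ\E_\ell^{-1}$, which is how the latent space is formed
in~\cite{scl}. As in the proof given there, the shared initial encoder and
embedding decoder of the CAE architecture are the identity.

\section{Conclusions}

The universal manifold approximation theorem follows from a union bound, a
distortion estimate for tangent projections, and a telescoping sum that a ReLU
network evaluates exactly. Like the original, the result asserts that good
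parameters exist and says nothing about whether training finds them. Besides the
sample, the construction uses $L$ points of $\M$ with their tangent spaces, and a
net of $\M$ to discard surplus data. The original uses the Riemannian logarithm
of every training point.

\begin{thebibliography}{99}

\bibitem{scl} S.~Schonsheck, J.~Chen, and R.~Lai.
Chart auto-encoders for manifold structured data. arXiv:1912.10094, 2019.

\bibitem{nsw} P.~Niyogi, S.~Smale, and S.~Weinberger.
Finding the homology of submanifolds with high confidence from random samples.
\emph{Discrete Comput. Geom.}, 39:419--441, 2008.

\bibitem{smkcl} S.~Schonsheck, S.~Mahan, T.~Klock, A.~Cloninger, and R.~Lai.
Semi-supervised manifold learning with complexity decoupled chart autoencoders.
arXiv:2208.10570, 2022.

\bibitem{scc} U.~Shaham, A.~Cloninger, and R.~R. Coifman.
Provable approximation properties for deep neural networks.
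\emph{Appl. Comput. Harmon. Anal.}, 44:537--557, 2018.

\bibitem{cjlz} M.~Chen, H.~Jiang, W.~Liao, and T.~Zhao.
Nonparametric regression on low-dimensional manifolds using deep ReLU networks:
function approximation and statistical recovery. arXiv:1908.01842, 2019.

\bibitem{yarotsky} D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks}, 94:103--114, 2017.

\bibitem{lhll} H.~Liu, A.~Havrilla, R.~Lai, and W.~Liao.
Deep nonparametric estimation of intrinsic data structures by chart
autoencoders: generalization error and robustness. arXiv:2303.09863, 2023.

\bibitem{yll} H.~Yan, R.~Lai, and W.~Liao.
A geometric understanding of denoising autoencoder with applications to image
denoising. arXiv:2611.19653, 2026.

\bibitem{dprks} A.~Della Pia, L.~Russo, I.~Kevrekidis, and C.~Siettos.
Autoencoders vs.\ numerical analysis--informed manifold learning for
Navier--Stokes flows. arXiv:2609.24332, 2026.

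\bibitem{wx} K.~Wu and D.~Xiu.
An explicit neural network construction for piecewise constant function
approximation. arXiv:1808.07390, 2018.

\bibitem{rvn} R.~Verma, P.~Mateo-Bernard\'o, D.~Mas Montserrat, D.~Bonet,
M.~Comajoan Cara, and A.~G. Ioannidis.
Random Voronoi networks. arXiv:2611.33875, 2026.

\bibitem{pz} P.~Petersen and J.~Zech.
Mathematical theory of deep learning. arXiv:2407.18384, 2024.

\bibitem{es} H.~Edelsbrunner and R.~Seidel.
Voronoi diagrams and arrangements. \emph{Discrete Comput. Geom.}, 1:25--44, 1986.

\bibitem{rudin} W.~Rudin. \emph{Real and Complex Analysis}.
McGraw-Hill, third edition, 1987.

\bibitem{hs} W.~D. Hillis and G.~L. Steele, Jr.
Data parallel algorithms. \emph{Comm. ACM}, 29:1170--1183, 1986.

\bibitem{federer} H.~Federer.
Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{blw} J.-D. Boissonnat, A.~Lieutier, and M.~Wintraecken.
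The reach, metric distortion, geodesic convexity and the variation of tangent
spaces. \emph{J. Appl. Comput. Topol.}, 3:29--58, 2019.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:weights}
For $z\in\RR^k$ and $t\in[0,1]$, the weights~\eqref{eq:weights} are nonnegative,
sum to $t$, and satisfy
\[
W_i(z,t)>0\quad\Longrightarrow\quad\|z-a_i\|^2<\min_j\|z-a_j\|^2+\eta .
\]
They are computed exactly by a ReLU network with $O(N(k+\log N))$ parameters and
$\lceil\log_2N\rceil+2$ layers, whose last hidden units are $u_1,\dots,u_N$.
\end{lemma}

\begin{proof}
Since $\rho_1\ge\dots\ge\rho_N$, we have $0=u_0\le u_1\le\dots\le u_N=t$. So the
weights are nonnegative and sum to $t$. Suppose that $W_i>0$. Then $i=1$ or
$\rho_i<\rho_{i-1}$, and in both cases $\rho_i=\|z-a_i\|^2$. Also $u_i>0$, so
$\rho_i<\rho_N+\eta$, as claimed.

The differences $\rho_i-\rho_N$ are unchanged when each $\|z-a_j\|^2$ is replaced
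by the affine function $h_j=\|a_j\|^2-2\langle a_j,z\rangle$. Start from the list
$(h_1,\dots,h_N)$. In round $q=1,\dots,\lceil\log_2N\rceil$, replace entry $i$ by
the minimum of entries $i$ and $\max(i-2^{q-1},1)$, for all $i$ at once. By
induction, after round $q$ entry $i$ is the minimum of the $h_j$ with
$i-2^q<j\le i$. At the end it is therefore $\min_{j\le i}h_j$. Because
\[\min(a,b)=\sigma(a)-\sigma(-a)-\sigma(a-b)\qquad\text{and}\qquad t=\sigma(t),\]
each round takes one layer of $3N+1$ units, one of which carries $t$. One further
layer gives the $u_i$, and the output layer gives the $W_i$. Each unit has $O(k)$
parameters in the first layer and $O(1)$ in the others.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:local}}
Let $x\in B(p,r)$, $y\in B(p,\tau/2)$ and $v=y-x$, so that $\|v\|<3\tau/4$.
By~\eqref{eq:federer} and~\eqref{eq:r},
\[
\|(I-\Pi_p)v\|\le\|(I-\Pi_x)v\|+\|\Pi_x-\Pi_p\|\,\|v\|
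\le\Big(\frac38+\frac14\Big)\|v\|.
\]
As $(5/8)^2<1/2$ and $\|\Pi_pv\|=\|\E_p(y)-\E_p(x)\|$, Pythagoras' theorem gives
\begin{equation}\label{eq:distortion}
\tfrac12\|x-y\|^2\le\|\E_p(x)-\E_p(y)\|^2\le\|x-y\|^2 .
\end{equation}
In particular, both $\E_p$ and its differential are injective on $B(p,r)$. By the
inverse function theorem, $\E_p$ maps $B(p,r)$ diffeomorphically onto an open
subset of $\RR^d$.

Define $\D_p$ by~\eqref{eq:decoder}. Let $x\in B(p,r)$ and $z=\E_p(x)$. Some point
of $Y$ lies within $\epsilon/2<\tau/4$ of $x$. It belongs to $B(p,\tau/2)$, so it
is one of the $y_j$, and~\eqref{eq:distortion} gives
$\min_j\|z-a_j\|^2<\epsilon^2/4$. If $W_i(z,t)>0$, then~\eqref{eq:distortion} and
Lemma~\ref{lem:weights} yield
\begin{equation}\label{eq:close}
\|x-y_i\|^2\le2\|z-a_i\|^2<2\Big(\min_j\|z-a_j\|^2+\eta\Big)
<2\Big(\frac{\epsilon^2}4+\frac{\epsilon^2}4\Big)=\epsilon^2 .
\end{equation}
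The weights are nonnegative and sum to $t$, so
\[
\|t\,x-\D_p(z,t)\|\le\sum_iW_i(z,t)\,\|x-y_i\|\le t\,\epsilon .
\]
The same two properties give the claims for $t=0$ and $t=1$ at every
$z\in\RR^d$. Finally, $\D_p=\sum_iu_i(y_i-y_{i+1})$ with $y_{N+1}=0$. Thus $\D_p$
is the network of Lemma~\ref{lem:weights}, for $k=d\le m$, with its output layer
replaced by one with at most $mN$ parameters.
\qed

\paragraph{Proof of Theorem~\ref{thm:main}}
We first extract $Y$, by the covering argument of~\cite{nsw}. Let $Q\subset\M$ be
a maximal set with pairwise distances at least $\epsilon/4$. The sets
$B(q,\epsilon/8)$, $q\in Q$, are disjoint, so $|Q|\le\beta_2$
by~\eqref{eq:volume}. By maximality, the sets $B(q,\epsilon/4)$ cover $\M$.
By~\eqref{eq:volume} and~\eqref{eq:sample}, the probability that $X$ misses at
least one of them is at most
\[\beta_2(1-1/\beta_1)^n\le\beta_2e^{-n/\beta_1}<\nu.\]
When $X$ meets them all, pick one point of $X$ in each. These points form an
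$\epsilon/2$-dense set $Y\subset X$ with $N=|Y|\le\beta_2$. Build the networks of
Section~\ref{sec:arch} from $Y$.

(i) Theorem~\ref{thm:local}, with $t=1$, gives the atlas and the error bound on
each $\M_\ell$. By Lemma~\ref{lem:weights}, $\PP(x)$ is a probability vector.
Every $x\in\M$ lies within $r/2$ of some center, so $\PP_\ell(x)>0$ implies
$\|x-p_\ell\|^2<r^2/4+r^2/2<r^2$, and hence $x\in\M_\ell$.

(ii) Let $x\in\M$. A chart with $\PP_\ell(x)=0$ contributes zero to the sum
in~\eqref{eq:global}, and every other chart contains $x$. By
Theorem~\ref{thm:local},
\[
\|x-\D\circ\E(x)\|
\le\sum_{\ell}\big\|\PP_\ell(x)\,x-\D_{p_\ell}\big(\E_\ell(x),\PP_\ell(x)\big)\big\|
\le\sum_\ell\PP_\ell(x)\,\epsilon=\epsilon .
\]
If $x,x'\in\M$ and $\E(x)=\E(x')$, choose $\ell$ with
$\PP_\ell(x)=\PP_\ell(x')>0$. Both points lie in $\M_\ell$, where $\E_\ell$ is
injective, so $x=x'$. As $\M$ is compact, the continuous injection $\E$ is a
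homeomorphism onto $\Z$.

(iii) The chart encoders have at most $Ld(m+1)$ parameters in total. By
Lemma~\ref{lem:weights}, the predictor has $O(L(m+\log L))$ parameters and
$\lceil\log_2L\rceil+2$ layers. Carrying the $Ld$ chart coordinates through these
layers by $a=\sigma(a)-\sigma(-a)$ doubles their first-layer parameters and adds
$O(Ld\log L)$ more. This gives the bounds for $\E$. The network $\D$ runs the $L$
networks $\D_{p_\ell}$, which have equal depth, side by side and adds them in the
output layer. Its bounds follow from Theorem~\ref{thm:local} and $N\le\beta_2$.
\qed

\medskip
The proof is now complete, and none of the following remarks is needed for it.

\begin{remark}[Zero training loss]
The construction in~\cite{scl} also reproduces its training points exactly. To
obtain this here, lower the decoder tolerance to
$\eta=\min(\epsilon^2/4,\delta^2/2)$, where $\delta$ is the least distance between
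distinct points of $Y$. For $x\in Y\cap B(p,r)$ the minimum in~\eqref{eq:close} is
zero, so $W_i>0$ forces $\|x-y_i\|<\delta$, that is, $y_i=x$. Hence $\D\circ\E$
fixes $Y$ pointwise. Taking $Y=X$ gives zero training loss with
$O(Ln(m+\log n))$ decoder parameters. This is within~\eqref{eq:old} when
$n=O(\epsilon^{-d}\log(1/\epsilon))$, the sample size used in the parameter count
of~\cite{scl}.
\end{remark}

\begin{remark}[Number of charts]
The largest principal angle $\theta$ between $T_x\M$ and $T_p\M$ satisfies
$\sin(\theta/2)\le\|x-p\|/(2\tau)$ by~\cite[Corollary~3]{blw}. Therefore
$\|\Pi_x-\Pi_p\|=\sin\theta\le\|x-p\|/\tau$, and $r=\tau/4$
satisfies~\eqref{eq:r}. Taking the centers from a maximal $\tau/8$-separated set
and using~\eqref{eq:volume} gives the explicit bound
$L\le\max\{d+1,\,C(17/\tau)^d\}$.
\end{remark}

\begin{remark}[The decoded set]
On an overlap, two chart reconstructions agree to within $2\epsilon$ and need not
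coincide; the decoder $\D$ blends the charts continuously. We do not assert that
$\D(\Z)$ is homeomorphic to $\M$. That property is not part
of~\cite[Theorem~2]{scl}, although the discussion there infers it from
$\epsilon$-faithfulness. Faithfulness alone does not imply it: a continuous map
arbitrarily close to the inclusion of a circle in the plane can have as its image
the circle with a short segment attached.
\end{remark}

\end{document}
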